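# How many pilots are needed to design a training session when module correlations are unknown

Claude

*Autonomous unpublished manuscript*

## 1. Background

A session in a full flight simulator has room for only $m$ of the $M$ available modules. The manuscript *Module design for pilots training with full flight simulator* (Anonymous n.d.) models the scores as jointly normal and seeks the session with the smallest expected lowest score. The answer depends on the correlations, since two modules that expose the same weakness waste a slot. That manuscript calls for a first stage that learns the score distribution, but its algorithms and regret bound take the covariance matrix as known.

Without that assumption, the obvious first stage has every pair of modules flown together, which takes about $(M/m)^2$ different sessions. We show that the number of pilots really needed is

$$\frac Mm+\frac{M^2}{m^3},$$

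up to a factor $m^{o(1)}$ in the accuracy range specified below. Merely trying each module once takes $M/m$ pilots. Thus **an arbitrary unknown covariance matrix costs almost nothing when $M\le m^2$**, and costs a factor $M/m^2$ beyond that point. No rank, sparsity or sign condition is imposed. Adaptivity is essential: a first stage fixed in advance does need $(M/m)^2$ pilots.

Chen et al. (2016) and Hu and Ghuge (2026) learn the same objective for independent scores. Simchowitz et al. (2016) show that, for dependent binary scores, exact identification can require examining essentially all subsets. Liu and Bubeck (2014) and Ghosh et al. (2022) optimize other functions of an unknown covariance matrix, starting from estimates of all its entries. Our procedure finds a nearly optimal session while leaving most entries unobserved.

## 2. Problem Formulation

Each pilot has an independent score vector $Y\sim\mathcal N(\theta,\Lambda)$ in $\mathbb R^M$. We know only a bound $\Lambda_{ii}\le\sigma^2$. A *session* is a nonempty set $S$ of at most $m$ modules, where $2\le m\le M$. A pilot who flies $S$ reveals $(Y_i)_{i\in S}$. Sessions may depend on the scores of earlier pilots.

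We minimize either the expected lowest score or the probability that no weakness is detected:

$$G(S)=\sigma^{-1}\,\mathbb E\min_{i\in S}Y_i,\qquad G_{\rm pass}(S)=\Pr(Y_i>b_i\text{ for all }i\in S).$$

For $G_{\rm pass}$, the pass marks $b_i$ are given, and we also assume $\Lambda_{ii}\ge\sigma^2/4$.

Fix $\varepsilon,\delta\in(0,1/2]$. Let $N$ be the smallest budget of pilots with which some procedure returns a session within $\varepsilon$ of the optimum, with probability at least $1-\delta$, for every $(\theta,\Lambda)$. Computation is not counted. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

**THEOREM 1.** *Let $\ell=\varepsilon^{-1}\ln(M/\delta)$. For either objective and every integer $t\ge1$,*

$$N\le\Big(\frac Mm+\frac{M^2}{m^3}\Big)\,m^{1/t}\,\ell^{\,Ct}.$$

**THEOREM 2.** *Let $m\ge16$ be even, $M\ge16m$ and $\delta\le1/3$. Put $\bar\varepsilon=\varepsilon\sqrt{\ln m}$ for $G$, and $\bar\varepsilon=\varepsilon$ for $G_{\rm pass}$. If $\bar\varepsilon\le c$, then*

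$$N\ge\frac{c}{\bar\varepsilon^{\,2}}\Big(\frac Mm+\frac{M^2}{m^3}\Big).$$

*A procedure that fixes its first-stage sessions in advance needs at least $cM^2/(m\bar\varepsilon)^2$ pilots. Both bounds hold even if all means and variances are known.*

The best choice of $t$ makes the extra factor in Theorem 1 at most $\exp O(\sqrt{\ln m\,\ln\ell}+\ln\ell)$. In particular, suppose $M=m^a$ with $a>1$, $\delta=1/3$, $\varepsilon=m^{-o(1)}$ and $\bar\varepsilon\le c$. Then

$$N=m^{\max\{a-1,\;2a-3\}+o(1)},$$

whereas nonadaptive designs need $m^{2a-2+o(1)}$ pilots. For $G_{\rm pass}$ this covers every small constant $\varepsilon$. For $G$ it starts at the scale $1/\sqrt{\ln m}$, on which the minimum of $m$ independent scores fluctuates. We do not determine the optimal power of $1/\varepsilon$.

## 3. Methodology

The idea is that only about $M/m$ modules can compete for the lowest score in any one scenario. We simulate about $m$ scenarios and test together the modules that compete in each. This involves $M^2/m$ pairs, and a session holds about $m^2$ pairs. The difficulty is to do this without a correct model from which to simulate.

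### 3.1. Smoothing and probes

Let $u(z)=e^z/(1+e^z)$. For $G$, put $X=-Y/\sigma$ and $\Psi(z)=z$. For $G_{\rm pass}$, put $X=(b-Y)/\sigma$ and $\Psi=u$. In both cases $|\Psi''|\le\Psi'\le1$. From now on, $\mu$ and $\Lambda$ denote the mean and covariance of $X$. With a large absolute constant $C_0$, set

$$\beta=\lceil C_0\ell^2\rceil,\qquad \eta=\beta^{-3},\qquad \xi=\beta^{-15t},\qquad \rho=\beta^6/m .$$

Define

$$Z_S=\sum_{i\in S}e^{\beta X_i},\qquad F(S;\Sigma)=\mathbb E_{X\sim\mathcal N(\mu,\Sigma)}\Psi(\ln Z_S),\qquad F(S)=F(S;\Lambda).$$

It suffices to maximize $F$ to within $O(1/\beta)$. For $G$, this follows from $0\le F/\beta+G\le(\ln M)/\beta$.

For $G_{\rm pass}$ we use Nazarov's inequality (see Chernozhukov et al. 2017). It says that the maximum of at most $M$ jointly normal variables with variances at least $1/4$ lies in a given interval of length $a$ with probability at most $2a(\sqrt{2\ln M}+2)$. Separating the event $|\max_{i\in S}X_i|\le\ln(M\beta)/\beta$ gives

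$$|F-(1-G_{\rm pass})|\le O\big(\ln(M\beta)\sqrt{\ln M}/\beta\big)\le\varepsilon/4.$$

To *probe* a session is to have $\beta^{O(t)}$ new pilots fly it. We use at most $M^2\beta^{O(t)}$ probes. Each estimates $O(M^2)$ means and covariances of linear forms that are fixed beforehand and have variance at most 4. By Bernstein's inequality and a union bound, all these estimates are within $\xi$, except with probability $\delta/4$. The procedure stops if it exhausts its budget.

Split the modules into $O(M/m)$ *blocks* of size at most $m/2$. We first probe each block and replace $\mu$ by its estimate. This changes $F$ by at most $\beta\xi$. All later data are used only to estimate covariances, so we treat $\mu$ as known.

We may assume $m\ge\beta^{C_1t}$ for a large absolute $C_1$. Otherwise, probing all pairs of blocks fits the budget of Theorem 1. It then suffices, by Lemma 3 below, to optimize under any covariance matrix within $\xi$ of the estimates.

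### 3.2. The procedure

**Step 1: find a small base.** For $i\notin R$, let

$$g_i(R)=\mathbb E\ln(1+e^{\beta X_i}/Z_R),$$

and let $g_i(R)=0$ for $i\in R$. Initially $R$ consists of a module of largest mean, and $\mathcal H$ contains all other modules. Repeat the following $\lceil\log_2(4M/\delta)\rceil$ times, or until $\mathcal H$ is empty.

1. Add $\lceil16\beta^2/\rho\rceil$ independent uniform draws from $\mathcal H$ to $R$.
2. Probe $R$ together with each block, and compute $g_i(R)$ from the sample covariances.
3. Keep in $\mathcal H$ only the modules whose computed value exceeds $\rho/2$.

This is adaptive sampling in the manner of Balkanski and Singer (2018).

**Step 2: remove the widely shared part of the scores.** We maintain decompositions $X_j-\mathbb EX_j=V_j+W_j$. Each $V_j$ is a known linear combination of the centered scores in an anchor set $B$. Initially $B=R$, with $W_j=0$ for $j\in R$ and $V_j=0$ otherwise. Run $J=4\beta^9/\xi^2$ rounds as follows.

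1. Add $\lfloor m/(4J)\rfloor$ independent uniform modules to $B$, and probe $B$ together with each block.
2. Call $j$ *unsettled* if the estimate of $\operatorname{Cov}(W_j,U)$ exceeds $2\xi$ in absolute value for some test variable $U$. The test variables are the centered scores in $B$ and $V_1,\dots,V_M$.
3. For each unsettled $j$, choose such a $U$. For the next round, add $\pm\xi U/4$ to $V_j$, using the sign of the estimate.

Testing residuals against the predictors themselves is an idea from multicalibration (Hébert-Johnson et al. 2018).

For a given round, use the following notation, all taken before the update:

- $P$ is the set of settled modules outside $R$.
- $K$ is the sample covariance matrix of $(V_j)$ from one probe.
- $\Gamma$ is the unknown covariance matrix of $(W_j)_{j\in P}$.
- $d_j$ is the sample variance of $W_j$.

Put $s=\lceil(8JM/m)\ln(4MJ/\delta)\rceil$. A positive semidefinite matrix $A$ indexed by $P$ is *admissible* if $|A_{ii}-d_i|\le2\xi$ for all $i$ and each row has fewer than $s/\xi$ entries above $8\xi$. Extend matrices on $P$ by zeros on $R$, and write

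$$F_A(S)=F(R\cup S;K+A),\qquad S\subseteq P.$$

A *scenario set* $Q$ is generated without any pilots. Draw $v\sim\mathcal N(0,K)$, and include each $i\in P$ independently with probability

$$\pi_i(v)=\mathbb E_{\zeta\sim\mathcal N(0,1)}\,u\Big(\beta(\mu_i+v_i+\sqrt{d_i}\,\zeta)-\ln\sum_{r\in R}e^{\beta(\mu_r+v_r)}\Big).$$

**Step 3: correct the residual model.** For each round of Step 2, start a new copy of the learner in Lemma 6. It proposes an admissible matrix $A$ and revises it whenever errors are reported. When a pair $i,j\in P$ is probed, estimate $\Gamma_{ij}$ by the sample covariance minus $K_{ij}$. *Flag* the pair if this estimate differs from $A_{ij}$ by more than $2\eta$.

Run $\beta^{16}$ epochs, each with two parts.

- **(a)** Maximize $F_A$ over subsets of $P$ of size at most $m$, and probe the maximizer $\hat S$. If the flagged pairs contain a matching of more than $m/\beta^9$ edges, report them and repeat (a). Otherwise record $\hat S$ and keep $A$.
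- **(b)** Draw $2m\beta^{21}$ new scenario sets, and discard those larger than $\beta^{27}M/m$. Probe every pair inside a remaining set and every pair with $A_{ij}>\eta$, using the sessions of Lemma 7. Report the flagged pairs.

**Step 4: choose a session.** For each recorded $\hat S$, take $R\cup\hat S$ as a candidate if it has at most $m$ modules. Otherwise choose $\beta^3-1$ disjoint subsets of $\hat S$ of size $|R|$, and form a candidate by deleting each in turn from $R\cup\hat S$. Probe all candidates. Return the one with the largest value of $F$ under its sample covariance.

## 4. Some special cases

We use the standard Gaussian interpolation formula (see Chatterjee 2005). If $h$ is smooth with bounded second derivatives, the mean is fixed, and $\Sigma_\tau=(1-\tau)\Sigma_0+\tau\Sigma_1$, then

$$\frac{d}{d\tau}\mathbb E_{\Sigma_\tau}h=\frac12\sum_{i,j}(\Sigma_1-\Sigma_0)_{ij}\,\mathbb E_{\Sigma_\tau}\partial_{ij}h.\tag{1}$$

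### 4.1. Two normal variables

Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**LEMMA 1.** *(a) Let $\zeta_1,\zeta_2$ be jointly standard normal with correlation $-\Delta$, where $0<\Delta\le1/2$. Put $\Phi_\Delta(x)=\Pr(\zeta_1\le x,\zeta_2\le x)$. Then $\Phi_\Delta/\Phi^2$ is nondecreasing and at most 1, and $\Phi^2-\Phi_\Delta\ge c\Delta$ on $[-1,1]$.*

*(b) Let $(w_1,w_2)$ be centered normal, with $|\operatorname{Var}w_i-d_i|\le2\xi$ and $\operatorname{Cov}(w_1,w_2)\le\eta$. For all real $z_1,z_2$,*

$$\mathbb E\prod_{i=1}^2u(z_i+\beta w_i)\le2\prod_{i=1}^2\mathbb E\,u(z_i+\beta\sqrt{d_i}\,\zeta).$$

*Proof.* (a) The probability $\Pr(\zeta_2\le x\mid\zeta_1=z)$ increases with $z$. Hence

$$\Phi_\Delta'(x)=2\phi(x)\Pr(\zeta_2\le x\mid\zeta_1=x)\ge2\phi(x)\Phi_\Delta(x)/\Phi(x),$$

which gives monotonicity. By the identity of Plackett (1954), $\Phi(x)^2-\Phi_\Delta(x)$ is the integral of the bivariate normal density at $(x,x)$ over correlations in $[-\Delta,0]$. This gives the other claims.

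(b) The product $h$ on the left satisfies $|\partial_{ii}h|\le\beta^2h$ and $0\le\partial_{12}h\le\beta^2h$. Apply (1), starting from $\operatorname{diag}(d_1,d_2)$. The logarithmic derivative of $\mathbb Eh$ is at most $\beta^2(2\xi+\eta)\le\ln2$. ∎

### 4.2. Several groups of normal variables

Here we prove Theorem 2. Divide the modules into $n=m/2$ groups of size $k$ or $k+1$, where $k=\lfloor M/n\rfloor\ge32$. Define $\tau$ by $1-\Phi(\tau)=1/n$, so that $1\le\tau\le\sqrt{2\ln n}$. For module $i$ in group $g$, put

$$T_i=U_g+\zeta_i/\tau .$$

The variables $U_g$ and $\zeta_i$ are standard normal. They are independent, except that each group has one *hidden pair* whose $\zeta$'s have correlation $-\Delta$. The hidden pairs are chosen independently and uniformly.

By scaling, take $\sigma^2=2$. For $G$, let $Y_i=-T_i$. For $G_{\rm pass}$, let $Y_i=b_i+\tau-T_i$.

**LEMMA 2.** *A session containing at most $3n/4$ hidden pairs is suboptimal by at least $c\Delta/\tau$ for $G$, and by at least $c\Delta$ for $G_{\rm pass}$.*

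*Proof.* Fix $y$ and put $x=\tau(y-U_1)$. Let $f_j=\mathbb E\Phi(x)^j$ and $f_*=\mathbb E\Phi_\Delta(x)\le f_2$.

Consider $j$ modules of one group. If they do not include the hidden pair, their maximum is at most $y$ with probability $f_j$. If they do, that probability is

$$\mathbb E[\Phi_\Delta(x)\Phi(x)^{j-2}]\ge f_jf_*/f_2 .$$

This is Chebyshev's association inequality for the nondecreasing functions $\Phi_\Delta/\Phi^2$ and $\Phi^{j-2}$, under the law of $x$ weighted by $\Phi^2$.

The function $j\mapsto\ln f_j$ is convex and nonincreasing. So a session $S$ containing $h$ hidden pairs satisfies

$$\Pr\Big(\max_{i\in S}T_i\le y\Big)\ge f_2^{\,n-h}f_*^{\,h}\ge f_*^{\,n}+(n-h)(f_2-f_*)f_*^{\,n-1}.\tag{2}$$

The session made of all hidden pairs attains $f_*^{\,n}$.

Now let $y\in[\tau,\tau+1/\tau]$. Normal tail bounds give $1-f_*\le2\Pr(T_1>\tau)\le\min\{1/2,C/n\}$, so $f_*^{\,n-1}\ge c$. Also,

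$$\Pr(|x|\le1)\ge\Pr(\tau\le U_1\le\tau+1/\tau)\ge c/n.$$

Lemma 1(a) therefore gives $f_2-f_*\ge c\Delta/n$. The last term of (2) is at least $c\Delta$ on this interval and is nonnegative everywhere. Taking $y=\tau$ proves the claim for $G_{\rm pass}$. Integrating over $y$ proves it for $G$. ∎

Take $\Delta=C\bar\varepsilon\le1/2$, with $C$ large enough that the losses in Lemma 2 exceed $\varepsilon$. The output of a valid procedure then contains at least $n/2$ hidden pairs in expectation. Fewer than $n/4$ groups contribute more than eight modules to the output.

Let $N_g$ count the pairs inside group $g$ that are flown, with multiplicity over all $N$ pilots. Then $\sum_gN_g\le Nn\min\{m,k\}$. So at most $n/8$ groups have $N_g>\bar N:=8N\min\{m,k\}$.

Consequently, for some $g$, the following event has probability at least $1/8$: we have $N_g\le\bar N$, and the output has at most eight modules from group $g$, including its hidden pair.

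Compare this with the model in which that pair has correlation zero. There the pair is independent of the data, so the event has probability at most $\binom82/\binom k2<1/16$.

Stop both experiments just before $N_g$ would exceed $\bar N$. A pilot who flies both members of the pair contributes at most $\Delta^2$ to the relative entropy of the zero-correlation model with respect to the original one. This holds even if $U_g$ is revealed. Other pilots contribute nothing. The chain rule bounds the total by $\Delta^2\bar N/\binom k2$, and Pinsker's inequality gives $\bar N\ge ck^2/\Delta^2$. Thus

$$N\ge c\,(k+k^2/m)/\Delta^2,$$

which is the first bound.

For a nonadaptive design, permute the module labels at random, and reveal the groups after the design is fixed. Then $\mathbb E\sum_gN_g\le N\binom m2k/(M-1)\le4Nn$. With $\bar N=32N$, the expected number of groups with $N_g>\bar N$ is at most $n/8$. The same argument gives $N\ge ck^2/\Delta^2$. This proves Theorem 2. ∎

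## 5. Convergence analysis

We now prove Theorem 1. Fix a session $S^*$ maximizing $F$. We work on the event that all probe estimates are accurate. The failure probabilities below are additional to that event's.

**LEMMA 3.** *Changing the relevant covariance entries by at most $a$ changes $F(S;\Sigma)$ by at most $2\beta^2a$. It changes $g_i(R)$ by a factor of at most $e^{3\beta^2a}$.*

*Proof.* For $h=\Psi(\ln Z_S)$ and $p_i=e^{\beta X_i}/Z_S$, we have

$$\partial_{ij}h=\beta^2\Psi'p_i\mathbf 1_{i=j}-\beta^2(\Psi'-\Psi'')p_ip_j,\qquad 0\le\Psi'-\Psi''\le2.\tag{3}$$

So $\sum|\partial_{ij}h|\le3\beta^2$, and (1) gives the first claim.

The function $\psi(z)=\ln(1+e^z)$ satisfies $0\le\psi''\le\psi'\le\psi$. Thus $h=\psi(\beta X_i-\ln Z_R)$ satisfies $\sum|\partial_{jl}h|\le6\beta^2h$. By (1), the logarithmic derivative of its expectation is at most $3\beta^2a$ in absolute value. ∎

**LEMMA 4.** *Step 1 gives $|R|\le m/\beta^3$. Except with probability $\delta/4$, it also gives $g_i(R)\le\rho$ for all $i$.*

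*Proof.* The size bound follows by counting the draws. Every $S$ containing the initial module satisfies

$$0\le\mathbb E\ln Z_S-\beta\max_i\mu_i\le\ln M+\beta\sqrt{2\ln M}\le2\beta^2.\tag{4}$$

The value $g_i(R)$ is the increase in $\mathbb E\ln Z_R$ from adding $i$, and it decreases as $R$ grows. After $r$ uniform draws from $\mathcal H$, its average over $\mathcal H$ therefore has expectation at most $2\beta^2/r\le\rho/8$.

By Lemma 3, the computed values are correct within a factor 2. So retained modules have $g_i>\rho/4$, and discarded modules have $g_i\le\rho$. Markov's inequality shows that the expected size of $\mathcal H$ at least halves in each iteration. Hence $\mathcal H$ ends up empty except with probability $\delta/4$. ∎

**LEMMA 5.** *Except with probability $\delta/4$, every round of Step 2 has these properties:*

*(i) $|\Lambda-K-\Gamma|\le7\xi$ entrywise on $R\cup P$;*

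*(ii) each row of $\Gamma$ has at most $s$ entries above $6\xi$.*

*Moreover, in some round at most $m/\beta^9$ modules of $S^*$ are unsettled.*

*Proof.* Inductively, $\operatorname{Var}W_j\le1$, so $\operatorname{Var}V_j\le4$. An update decreases $\operatorname{Var}W_j$ by at least $\xi^2/2-\xi^2/4=\xi^2/4$, which maintains the induction. Each module is thus unsettled at most $4/\xi^2$ times. Averaging over the $J$ rounds gives the last claim.

For settled $j$, we have $|\operatorname{Cov}(W_j,V_l)|\le3\xi$ for every $l$. Expanding $\operatorname{Cov}(V_i+W_i,V_j+W_j)$ gives (i).

The variable $W_j$ is fixed before the round's new anchors are drawn. Suppose more than $s$ modules $l$ have $|\operatorname{Cov}(W_j,X_l)|>3\xi$. Except with probability $\delta/(4MJ)$, one of them is drawn, and then $j$ is unsettled. Take a union bound over modules and rounds. Since $\Gamma_{jl}=\operatorname{Cov}(W_j,X_l)-\operatorname{Cov}(W_j,V_l)$, we obtain (ii). ∎

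Call a pair *wrong* if $|A_{ij}-\Gamma_{ij}|>3\eta$. The estimates in Step 3 are within $8\xi\le\eta$ of $\Gamma$. So every wrong pair that is probed is flagged. Every flagged pair has error at least $\eta$, of known sign.

The next lemma builds on matrix exponentiated gradient (Tsuda et al. 2005, Hazan et al. 2012). Its usual analysis bounds the total number of errors. We need a bound for each module separately, because $S^*$ is unknown and may be a small part of the pool. We obtain one by duplicating modules that are often involved in errors.

**LEMMA 6.** *There is a learner that always proposes admissible matrices and has the following property. For every reported graph of flagged pairs it names a vertex cover, and each module belongs to at most $\beta^7$ of these covers.*

*Proof.* Keep $w_i$ copies of module $i$, initially one, and let $w=\sum_iw_i$. Keep a symmetric matrix $\Theta$ indexed by the copies, initially zero. Let $e_i$ be the indicator vector of the copies of $i$, scaled to unit length. Define the positive semidefinite matrix

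$$A_{ij}=e_i^\top\exp(\Theta)\,e_j/\sqrt{w_iw_j}.$$

Let $\tilde\Gamma$ have entry $\Gamma_{ij}$ for every copy of $i$ and every copy of $j$. It is positive semidefinite with trace at most $w$. Consider the potential

$$\Omega=\operatorname{tr}(\tilde\Gamma\Theta)-\operatorname{tr}\exp(\Theta)+w .$$

It starts at zero. Adding a copy, with a zero row and column in $\Theta$, leaves it unchanged. If $\lambda$ is the largest eigenvalue of $\Theta$, then

$$\Omega\le w(1+\lambda^+)-e^\lambda\le w(1+\ln w).\tag{5}$$

In particular, $\Omega\ge0$ implies $A_{ii}\le e^\lambda\le4w^2$.

**(a) One update.** Suppose $H$ is symmetric with $\sum_j|H_{ij}|\le w_i$ for every $i$. Write $|H|=\sum_{ij}|H_{ij}|$, and suppose $\langle H,A-\Gamma\rangle\ge\kappa|H|$, where $0<\kappa\le1$. Put

$$L=\sum_{i,j}\frac{H_{ij}}{\sqrt{w_iw_j}}e_ie_j^\top,\qquad a=\max\{1,\max_iA_{ii}\}.$$

The row-sum condition gives $\|L\|\le1$ and

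$$\operatorname{tr}(\exp(\Theta)L^2)=\sum_l\frac1{w_l}\sum_{i,j}H_{li}H_{lj}A_{ij}\le a|H|.$$

Replace $\Theta$ by $\Theta-\gamma L$, with $\gamma=\kappa/(2a)$. The Golden–Thompson inequality gives $\operatorname{tr}\exp(\Theta-\gamma L)\le\operatorname{tr}(\exp(\Theta)\exp(-\gamma L))$. Also $\exp(-\gamma L)\preceq I-\gamma L+\gamma^2L^2$. Hence $\Omega$ increases by at least

$$\gamma\langle H,A-\Gamma\rangle-\gamma^2a|H|\ge\frac{\kappa^2|H|}{4a}.\tag{6}$$

**(b) Admissibility.** If $|A_{ii}-d_i|>2\xi$, then $A_{ii}$ has error at least $\xi$, of known sign. If $s/\xi$ entries in a row of $A$ exceed $8\xi$, the corresponding entries of $\Gamma$ average at most $7\xi$, by Lemma 5(ii).

In either case we know a symmetric $H$ with $|H|=1$ and $\langle H,A-\Gamma\rangle\ge\xi$. Before each proposal, apply such updates until $A$ is admissible. This terminates by (5) and (6), and it uses no pilots.

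**(c) Reported errors.** Give the reported edges nonnegative weights, maximal subject to the total weight at each $i$ being at most $w_i$. The vertices where equality holds form a cover $\mathcal C$.

Let $H$ contain these weights, with the signs of the errors. Then $|H|\ge\sum_{i\in\mathcal C}w_i$. Since $A$ is admissible, $a\le2$. The update with $\kappa=\eta$ increases $\Omega$ by at least $(\eta^2/8)\sum_{i\in\mathcal C}w_i$.

Double $w_i$ after every $k$th appearance of $i$ in a cover, where $k=\lceil32\eta^{-2}\ln(12M)\rceil$. At all times,

$$\Omega\ge(\eta^2k/8)(w-|P|).$$

If $w$ ever exceeded $2M$, then at the first such time $w\le4M$ and $\Omega\ge2w\ln(12M)$. This contradicts (5). Hence each module is doubled at most $\log_2(2M)$ times, and appears in at most $k\log_2(4M)\le\beta^7$ covers. ∎

We next fit the required pairs into sessions. The proof adapts the random-walk argument of Arora et al. (2010) and uses a spectral bound of the kind in Hayes (2006).

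**LEMMA 7.** *Each execution of Step 3(b) needs at most $\beta^{O(t)}m^{1/t}(M/m+M^2/m^3)$ probes.*

*Proof.* Consider a family of sets of total size $n_1$, each of size at most $n_2$. All pairs inside these sets can be covered by

$$O(1+n_1/m+n_1n_2/m^2)\tag{7}$$

sessions. To do so, pack the sets of size at most $m/2$ greedily. Cut each larger set into pieces of size at most $m/2$ and use all pairs of pieces. The scenario sets have $n_1\le2\beta^{48}M$ and $n_2\le\beta^{27}M/m$, so (7) handles them.

It remains to cover the graph of pairs with $A_{ij}>\eta$. Suppose $E$ edges are still uncovered. If $E\le M^2/m^2$, cover $\lfloor m/2\rfloor$ edges per session. Otherwise we find a small set spanning many of them.

**(a) A random walk.** Take a subgraph of the uncovered edges with the largest ratio $d$ of edges to vertices. Then $d\ge\max\{E/M,1/2\}$, and its minimum degree is at least $d$. Put $D=\lceil4d\rceil\le6d$. The set $I$ of its vertices of degree at most $D$ contains at least half of them.

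Form a bipartite graph with left side $I$. On the right, split each vertex $j$ into $\lceil\deg(j)/D\rceil$ copies. Distribute the edges from $I$ to $j$ among these copies, at most $D$ to each. There are at most $3|I|$ right vertices and at least $d|I|$ edges.

Let $\Pi$ be the biadjacency matrix divided by $D$, and let $T=\Pi\Pi^\top$. Then $T$ is positive semidefinite, its row sums are at most 1, and its entries lie in $[0,1/D]$.

Write $A_{ij}=\langle a_i,a_j\rangle$, where $\|a_i\|^2\le2$. Let $\mathbf a$ and $\mathbf a'$ have these vectors as rows, for the left and right vertices respectively. We have $\langle\Pi^\top\mathbf a,\mathbf a'\rangle\ge\eta|I|/6$ and $\|\mathbf a'\|_F^2\le6|I|$. By Cauchy–Schwarz,

$$\langle\mathbf a,T\mathbf a\rangle\ge\eta^2|I|/216.$$

Since $\|\mathbf a\|_F^2\le2|I|$, Jensen's inequality over the spectrum of $T$ gives

$$\sum_{i,j\in I}(T^{t+1})_{ij}A_{ij}\ge2|I|(\eta^2/432)^{t+1}\ge4\alpha|I|,\qquad\alpha:=\tfrac12\beta^{-7(t+1)}.$$

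We have $8\xi\le2\alpha$ and $A_{ij}\le2$. So for some $i$, row $i$ of $T^{t+1}$ has mass at least $\alpha$ on the indices with $A_{ij}>8\xi$. There are fewer than $s'=s/\xi$ such indices.

**(b) A small submatrix of large norm.** Let $q=\lceil16s'/\alpha^2\rceil$. Let $x_r$ be the Euclidean norm of the $q$ largest entries in row $i$ of $T^r$, or of the whole row if it is shorter. Let $\lambda$ be the largest operator norm of a submatrix of $T$ with at most $q$ rows and $q$ columns.

Entries outside the largest $q$ are at most $1/q$, and $T$ does not increase the supremum norm. Hence

$$x_1\le D^{-1/2},\qquad x_{r+1}\le\lambda x_r+q^{-1/2},\qquad x_{t+1}\ge\alpha/\sqrt{s'}.$$

Either $\lambda>1/2$, or these inequalities give $\lambda^t\ge(\alpha/2)\sqrt{D/s'}$. Now $D\ge M/m^2$ and $s'\le\beta^{O(t)}M/m$. In both cases,

$$\lambda\ge\lambda_0:=\beta^{-C}m^{-1/(2t)}.$$

Therefore some set of at most $q$ rows of $\Pi$ has squared operator norm at least $\lambda_0$.

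**(c) A small dense set.** In these rows, delete the columns whose sum is below $\lambda_0/2$. The squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. So the deleted part has squared norm at most $\lambda_0/2$. The remaining part has squared norm at least $\lambda_0/2$ and at most $2q/\lambda_0$ columns.

Let $k$ be the largest minimum degree of a subgraph of this remaining bipartite graph. Repeatedly remove a vertex of degree at most $k$, assigning its remaining edges to it. This splits the edges into a graph with left degrees at most $k$ and a graph with right degrees at most $k$. The norm is thus at most $2\sqrt{k/D}$, which gives $k\ge\lambda_0D/8$.

Take a subgraph of minimum degree $k$ and merge the copies of each module. Each original edge occurs at most twice. We obtain a set $Q'$ of at most $3q/\lambda_0$ modules, spanning at least

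$$k|Q'|/4\ge\lambda_0E|Q'|/(8M)$$

uncovered edges.

Remove these edges and repeat. Each set multiplies $E$ by at most $\exp(-\lambda_0|Q'|/(8M))$, so the sets have total size $O(M\ln m/\lambda_0)$. Since $q\le\beta^{O(t)}M/m$, the bound (7) completes the proof. ∎

**LEMMA 8.** *Except with probability $\delta/4$, for every round of Step 2, some recorded set $\hat S$ satisfies*

$$F_\Gamma(\hat S)\ge F_\Gamma(S^*\cap P)-O(1/\beta).$$

*Proof.* Let $A$ be admissible and $S\subseteq P$. Apply (1) and (3) on $R\cup S$, along the path from $K+A$ to $K+\Gamma$. Write $\mathbb E_\tau$ for expectation along this path.

The diagonal and the pairs that are not wrong contribute $O(\beta^2\eta)=O(1/\beta)$ to $F_\Gamma(S)-F_A(S)$. A wrong pair contributes a term with the sign of $A_{ij}-\Gamma_{ij}$ and absolute value at most

$$6\beta^2\int_0^1\mathbb E_\tau[p_ip_j]\,d\tau.\tag{8}$$

On $R\cup\{i\}$, every covariance matrix on the path is within $10\xi$ of $\Lambda$. So is $K+\operatorname{diag}(d_j)$. Also,

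$$p_i\le u(\beta X_i-\ln Z_R)\le\ln(1+e^{\beta X_i}/Z_R).$$

Lemmas 3 and 4 therefore give

$$\mathbb E_\tau p_i\le2\rho,\qquad\mathbb E\pi_i(v)\le2\rho\qquad(i\in S\text{ and }i\in P,\text{ respectively}).\tag{9}$$

**(a) Pairs meeting a small set.** By (8) and (9), the wrong pairs that meet a given set of at most $2m/\beta^9$ modules contribute at most $24\beta^2\rho m/\beta^9=24/\beta$ in absolute value.

When $\hat S$ is recorded, the endpoints of a maximal matching of flagged pairs form such a set. They meet all wrong pairs in $\hat S$. Thus, in every epoch,

$$|F_\Gamma(\hat S)-F_A(\hat S)|=O(1/\beta).\tag{10}$$

Now let $S=S^*\cap P$. By Lemma 6, in one of the $\beta^{16}$ epochs the cover $\mathcal C$ named after Step 3(b) satisfies $|\mathcal C\cap S|\le m/\beta^9$. Consider that epoch. Wrong pairs of $S$ that meet $\mathcal C$ contribute $O(1/\beta)$.

Let $\mathcal E$ be the set of wrong pairs inside $S\setminus\mathcal C$. None of them was probed in this execution of Step 3(b), since a probed wrong pair is flagged and so meets $\mathcal C$.

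**(b) The remaining pairs rarely share a scenario.** Before the scenarios of any epoch are drawn, both $A$ and $S$ are fixed. Consider a subset of $S$ such that, with probability at least $\beta^{-21}$, a scenario set is retained and contains a wrong pair from that subset. All the epoch's scenarios miss such pairs with probability at most $e^{-2m}$.

A union bound over the at most $2^m$ subsets and the $J\beta^{16}$ epochs costs at most $\delta/4$. Outside this event, the corresponding probability for $S\setminus\mathcal C$ is below $\beta^{-21}$.

By (9) and Markov's inequality, a scenario set is discarded with probability at most $2\beta^{-21}$. So a fresh scenario set $Q$ satisfies

$$\Pr(Q\text{ contains a pair of }\mathcal E)\le3\beta^{-21}.\tag{11}$$

Call $v$ *regular* if $\sum_{i\in S}\pi_i(v)\le\beta^9$. By (9), $v$ is irregular with probability at most $2\beta^{-3}$.

Given a regular $v$, thin $Q\cap S$ by keeping each member independently with probability $1/(2\beta^9)$. The result equals $\{i,j\}$ with probability at least $\pi_i\pi_j/(8\beta^{18})$. These events are disjoint for different pairs, so (11) implies

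$$\mathbb E\Big[\mathbf 1_{v\text{ regular}}\sum_{\{i,j\}\in\mathcal E}\pi_i(v)\pi_j(v)\Big]\le24\beta^{-3}.\tag{12}$$

**(c) The remaining pairs cannot hide much value.** Only the pairs in $\mathcal E^+=\{\{i,j\}\in\mathcal E:\Gamma_{ij}<A_{ij}\}$ contribute positively to $F_\Gamma(S)-F_A(S)$. They were not probed, so $A_{ij}\le\eta$. Their residual covariance is therefore at most $\eta$ along the whole path.

Represent the interpolating vector as $\mu+v+w$, with independent $v\sim\mathcal N(0,K)$ and $w\sim\mathcal N(0,(1-\tau)A+\tau\Gamma)$. Since $w$ vanishes on $R$, the sum $Z_R$ depends only on $v$. Lemma 1(b) gives

$$\mathbb E_\tau[p_ip_j\mid v]\le2\pi_i(v)\pi_j(v)\qquad\text{for }\{i,j\}\in\mathcal E^+.$$

Use this and (12) for regular $v$, and use $\sum p_ip_j\le1$ for irregular $v$. We obtain

$$\sum_{\{i,j\}\in\mathcal E^+}\mathbb E_\tau[p_ip_j]\le50\beta^{-3}.$$

By (8), $F_\Gamma(S)\le F_A(S)+O(1/\beta)$. The set $\hat S$ recorded in this epoch maximizes $F_A$, so (10) proves the lemma. ∎

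It remains to combine the lemmas. Choose a round of Step 2 in which at most $m/\beta^9$ modules of $S^*$ are unsettled. Since $\Psi'\le1$, Lemma 4 shows that deleting these modules from $R\cup S^*$ lowers $F$ by at most $\rho m/\beta^9=\beta^{-3}$. By Lemmas 3, 5(i) and 8, some recorded $\hat S$ has

$$F(R\cup\hat S)\ge F(S^*)-O(1/\beta).$$

The function $z\mapsto\Psi(\ln z)$ is increasing and concave, so $F$ is monotone and submodular. If $|R\cup\hat S|>m$, the subsets required in Step 4 exist because $|R|\le m/\beta^3$. The losses from deleting them, one at a time, sum to at most $F(R\cup\hat S)-F(R)\le2\beta^2$, by (4). One deletion therefore loses only $O(1/\beta)$. By Lemma 3, the final comparison of candidates loses a further $O(\beta^2\xi)$.

The returned session thus maximizes $F$ to within $O(1/\beta)$, and it is $\varepsilon$-optimal by Section 3.1. The four failure probabilities sum to at most $\delta$.

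Steps 1, 2 and 4 use $\beta^{O(t)}M/m$ probes. Each repetition of Step 3(a) produces a cover of more than $m/\beta^9$ modules. By Lemma 6, there are at most $\beta^{16}M/m$ repetitions for each of the $J$ rounds. Step 3(b) is executed $J\beta^{16}=\beta^{O(t)}$ times, at the cost given by Lemma 7. Each probe uses $\beta^{O(t)}$ pilots, and $\beta=\ell^{O(1)}$. The total number of pilots is at most

$$\Big(\frac Mm+\frac{M^2}{m^3}\Big)m^{1/t}\ell^{\,O(t)}.$$

This proves Theorem 1. ∎

## References

Anonymous (n.d.) Module design for pilots training with full flight simulator. Manuscript submitted to *Operations Research*.

Arora S, Barak B, Steurer D (2010) Subexponential algorithms for unique games and related problems. *Proc. FOCS*.

Balkanski E, Singer Y (2018) The adaptive complexity of maximizing a submodular function. *Proc. STOC*.

Chatterjee S (2005) An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

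Chen W, Hu W, Li F, Li J, Liu Y, Lu P (2016) Combinatorial multi-armed bandit with general reward functions. *Advances in Neural Information Processing Systems* 29.

Chernozhukov V, Chetverikov D, Kato K (2017) Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Ghosh A, Prashanth LA, Sen D, Gopalan A (2022) Minimum mean-squared error estimation with bandit feedback. arXiv:2203.16810.

Hayes TP (2006) A simple condition implying rapid mixing of single-site dynamics on spin systems. *Proc. FOCS*.

Hazan E, Kale S, Shalev-Shwartz S (2012) Near-optimal algorithms for online matrix prediction. arXiv:1204.0136.

Hébert-Johnson U, Kim MP, Reingold O, Rothblum GN (2018) Multicalibration: Calibration for the (computationally-identifiable) masses. *Proc. ICML*.

Hu T, Ghuge R (2026) Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

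Liu CY, Bubeck S (2014) Most correlated arms identification. arXiv:1404.5903.

Plackett RL (1954) A reduction formula for normal multivariate integrals. *Biometrika* 41:351–360.

Simchowitz M, Jamieson K, Recht B (2016) Best-of-K bandits. arXiv:1603.02752.

Tsuda K, Rätsch G, Warmuth MK (2005) Matrix exponentiated gradient updates for on-line learning and Bregman projection. *Journal of Machine Learning Research* 6:995–1018.
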